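\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\htau}{\boldsymbol{\hat\tau}}
\newcommand{\bock}{\boldsymbol{\hat\delta}_{B}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}

\title{Oracle Designs for Bock's Shrinkage Estimator: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several treatments are compared with one control, the best allocation of units depends on how the effects will be estimated. Rosenman and Hunter showed that Bock's shrinkage estimator favors the control. At the Neyman allocation, under weak signal and a bound on heteroscedasticity, its risk falls fastest when units are added to the control arm. The active arms follow in decreasing order of variance.

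We give a shorter proof that uses no eigenvectors. The largest eigenvalue of the covariance matrix solves a scalar equation. Differentiating that equation ranks the active arms, and a one-line estimate of its terms puts the control first.

The same argument relaxes the constant in the heteroscedasticity bound from $1/2$ to the sharp threshold $1$. It also shows that the exact risk minimizer enlarges the control arm, a conclusion previously supported by an approximation and by simulations.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Multi-armed trials estimate many causal effects at once, which makes them natural candidates for shrinkage. An experimenter who plans to shrink should account for this at the design stage, since the Neyman allocation \citep{neyman} is tuned to unbiased estimation.

\citet{rh} study this problem for a trial with $K$ active arms and a shared control. Their main theoretical result on design is their Lemma~5, which concerns the estimator of \citet{bock}. They split its risk into the risk of the difference-in-means estimator and a regularization term $\Delta$. The lemma orders the partial derivatives of $\Delta$ with respect to the $K+1$ sample sizes, and so identifies the directions in which the Neyman allocation can be improved.

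In this manuscript, we reprove that result by a more elementary route and under a weaker hypothesis. We attach a positive number $u_j$ to each arm, and show that the derivatives are ordered as these numbers are. The characteristic equation of the covariance matrix reads
\[ \frac{u_0}{u_1}+\dots+\frac{u_0}{u_K}=\sqrt K . \]
If one term were at least $1$, the heteroscedasticity bound would force all the others above $1/(1+\sqrt K)$, and the sum would be too large. So $u_0$ is the smallest of the numbers, and the control comes first.

Section~\ref{sec:lit} describes earlier work and what we take from it. Section~\ref{sec:setup} fixes the model and the estimator. Section~\ref{sec:oracle} states the main result, Lemma~\ref{lem:main}, and two by-products, and Section~\ref{sec:disc} discusses limitations. The main result is proved in Appendix~\ref{app:main}. The other appendices serve only the by-products.

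\section{Literature Review}\label{sec:lit}

Designs for comparing treatments with a control have a long history. With equal variances, the classical rule gives the control about $\sqrt K$ times as many units as each active arm \citep{dunnett}. \citet{hedayat} survey the optimality theory, and \citet{fackle} treat unequal variances. This literature evaluates a design through the covariance matrix of an unbiased estimator.

A separate literature shows that bias can lower total risk. \citet{js} gave the basic shrinker for a spherical Gaussian vector, \citet{bock} treated general covariance matrices, and \citet{stein} developed the unbiased risk estimate. \citet{rm} connect shrinkage to design, for stratified experiments whose estimates will be shrunk toward those of an observational study.

The closest work is \citet[Appendices F and G]{rh}, which contains the only earlier proof of the derivative ordering that we know. That proof expands Stein's risk estimate and evaluates two expectations at zero signal. It then expresses the gradient through the dominant eigenvector of the covariance matrix, whose entries come from the formula of \citet{bns}. A separate claim compares the control with the other arms in three stages: a lower bound on the top eigenvalue, a bound on the ratio of the eigenvector's extreme entries, and a bound on the sum of its entries. Continuity of the gradient in the signal is asserted at the end.

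We keep their overall plan of working at zero signal and extending by continuity. We also use their observation that the trace has equal partial derivatives at the Neyman allocation. Our zero-signal risk formula is equivalent to theirs, though we obtain it by the familiar direct calculation for a James--Stein estimator at the origin. The simplification lies in the rest of the argument. We replace the eigenvector calculations and the separate claim by two short uses of the secular equation for a rank-one update. That equation is classical \citep{golub,bns}, and we derive the case we need. We also supply the continuity argument.

\section{SURE and Bock's Estimator}\label{sec:setup}

\subsection{Notation and Assumptions}

Arm $0$ is the control and arms $1,\dots,K$ are active, with $K>2$ throughout. Arm $j$ has potential outcome variance $V_j>0$, standard deviation $s_j=\sqrt{V_j}$, and sample size $n_j$. As in \citet{rh}, the entries of $\bn=(n_0,\dots,n_K)$ are treated as positive real numbers. The difference-in-means estimator of the effects $\btau\in\mathbb R^K$ follows the Gaussian model
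\[
\htau\sim\mathcal N(\btau,\Sig),\qquad
\Sig=\operatorname{diag}\Big(\frac{V_1}{n_1},\dots,\frac{V_K}{n_K}\Big)+\frac{V_0}{n_0}\one\one^\tran .
\]
We write $\partial_j$ for $\partial/\partial n_j$, and set
\[
T=\Tr(\Sig)=\frac{KV_0}{n_0}+\sum_{k=1}^K\frac{V_k}{n_k},\qquad
\lambda=\lambda_{\max}(\Sig),\qquad \tilde p=\frac{T}{\lambda}.
\]
Since $\Sig$ is not a multiple of the identity, $\tilde p<K$.

\subsection{The Estimator and Its Regularization Term}

Bock's estimator and its risk are
\[
\bock=\htau-g(\htau),\qquad g(\bx)=\frac{(\tilde p-2)\,\bx}{\bx^\tran\Sig^{-1}\bx},\qquad
\R(\bn,\btau)=\E\|\bock-\btau\|^2 .
\]
The regularization term is the change in risk due to shrinkage,
\[ \Delta=\R-T . \]

Rosenman and Hunter write this term in the form given by Stein's Unbiased Risk Estimate (SURE), namely $\E\big(\|g(\htau)\|^2-2\Tr(\Sig\mathcal J_g(\htau))\big)$, where $\mathcal J_g$ is the Jacobian of $g$. Our proofs never use that form, but the usual integration by parts \citep{stein} shows that it is the same quantity. Indeed, if $f$ is the density of $\htau$, then
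\[ \operatorname{div}(f\,\Sig g)=f\cdot\big(\Tr(\Sig\mathcal J_g)-(\bx-\btau)^\tran g\big). \]
Both terms on the right are integrable because $K>2$. The flux of $f\,\Sig g$ through the sphere $\|\bx\|=\rho$ is $O(\rho^{K-2})$ as $\rho\to0$, and it vanishes as $\rho\to\infty$. Hence $\E\Tr(\Sig\mathcal J_g(\htau))=\E\,(\htau-\btau)^\tran g(\htau)$, and expanding the square in $\R$ identifies the two expressions.

\section{Oracle Designs}\label{sec:oracle}

\subsection{The Modified Neyman Allocation}

For a trial with $N$ units, the baseline design $\bn^\star$ is
\[
n_0^\star=\frac{\sqrt K s_0}{S},\qquad n_k^\star=\frac{s_k}{S}\quad(k\ge1),\qquad\text{where}\qquad
S=\frac1N\Big(\sqrt K s_0+\sum_{k=1}^K s_k\Big).
\]
Direct differentiation gives
\begin{equation}\label{eq:neyman}
\partial_jT=-S^2\quad\text{at }\bn^\star,\qquad j=0,\dots,K .
\end{equation}
Thus $\bn^\star$ minimizes the convex function $T$ subject to $\sum_j n_j=N$. Let $\Sig_{\mathrm{NA}}$ be the covariance matrix at $\bn^\star$. The signal-to-noise ratio is $\kappa=\btau^\tran\Sig_{\mathrm{NA}}^{-1}\btau$.

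\subsection{Allocations at a Low Signal-to-Noise Ratio}

\subsubsection{Ordering the Derivatives}

Our main result contains Lemma~5 of \citet{rh}. That lemma draws the same conclusions from the stronger assumption that the left side of \eqref{eq:cond} is at most $\frac12\sqrt{KV_0}$.

\begin{lemma}\label{lem:main}
Let $K>2$, and assume that
\begin{equation}\label{eq:cond}
\max_{k\ge1}\sqrt{V_k}-\min_{k\ge1}\sqrt{V_k}<\sqrt{KV_0}.
\end{equation}
For some $\epsilon>0$, every $\btau$ with $\kappa<\epsilon$ gives the following inequalities at $\bn=\bn^\star$:
\begin{align}
\partial_0\Delta&<\min_{k\ge1}\partial_k\Delta,\label{eq:control}\\
\partial_j\Delta&<\partial_k\Delta\qquad\text{for all } j,k\ge1\text{ with }V_k<V_j .\label{eq:active}
\end{align}
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

By \eqref{eq:neyman}, the derivatives of the risk are ordered in the same way. Starting from $\bn^\star$, a small transfer from any active arm to the control therefore lowers the risk. So does a small transfer from one active arm to a noisier one.

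\subsubsection{The Heteroscedasticity Condition}

The proof of \eqref{eq:active} does not use Condition~\eqref{eq:cond}. For \eqref{eq:control}, we can say exactly what is required.

\begin{lemma}\label{lem:sharp}
Let $K>2$ and $s_{\max}=\max_{k\ge1}s_k$. Inequality~\eqref{eq:control} holds at $\bn^\star$ for all $\btau$ in a neighborhood of $\zero$ if and only if
\[ \sum_{k=1}^K\frac{s_0}{s_0+s_{\max}-s_k}>\sqrt K . \]
In particular, for every $K>2$, Lemma~\ref{lem:main} becomes false if equality is allowed in \eqref{eq:cond}.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:sharp}.
\end{proof}

\subsubsection{Exact Minimization}

The gradient at $\bn^\star$ does not by itself locate the optimal design. Rosenman and Hunter bridge this gap with a local approximation and with simulations. The argument behind Lemma~\ref{lem:main} can instead be applied at the optimum, where it confirms their prediction.

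\begin{lemma}\label{lem:exact}
Let $K>2$, and assume \eqref{eq:cond}. For all sufficiently small $\kappa$, the risk attains a minimum over positive allocations with $\sum_jn_j=N$. For every minimizer $\bn^\dag$, the ratios $r_j=n_j^\dag/n_j^\star$ satisfy
\[
r_0>\max_{k\ge1}r_k,\qquad\text{and}\qquad r_j>r_k\quad\text{for all }j,k\ge1\text{ with }V_k<V_j .
\]
In particular, $n_0^\dag>n_0^\star$.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:exact}.
\end{proof}

\section{Discussion}\label{sec:disc}

The preference of Bock's estimator for the control arm has a short explanation. At zero signal, its risk depends only on the trace and the top eigenvalue of $\Sig$, and it increases with the latter. Transfers between arms leave the trace unchanged to first order at the Neyman allocation. The best arm to enlarge is therefore the one that lowers the top eigenvalue fastest, and the secular equation shows that this is the control.

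Our results share the scope of the original lemma. They concern the untruncated estimator in the Gaussian model, with known variances and real-valued sample sizes. The threshold $\epsilon$ depends on the variances and is not explicit. Useful next steps would be to quantify it, and to obtain similar statements for the SURE-min and Dimmery estimators that \citet{rh} also consider.

\appendix
\addtocontents{toc}{\protect\setcounter{tocdepth}{-1}}

\section{Proof of Lemma \ref{lem:main}}\label{app:main}

\begin{proof}
We take $\btau=\zero$ until the last step.

\medskip\noindent\textbf{The risk.}
We have $\bock=\Sig^{1/2}\bW$, where $\bW=\big(1-(\tilde p-2)/\|\bZ\|^2\big)\bZ$ and $\bZ=\Sig^{-1/2}\htau$ is standard normal. By rotational symmetry, $\E\,\bW\bW^\tran=K^{-1}\E\|\bW\|^2\,\bI$. The moments $\E\|\bZ\|^2=K$ and $\E\|\bZ\|^{-2}=1/(K-2)$ then give
\[
\R=\frac TK\left(K-2(\tilde p-2)+\frac{(\tilde p-2)^2}{K-2}\right)
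=\frac TK\left(2+\frac{(K-T/\lambda)^2}{K-2}\right)=:F(T,\lambda).
\]
Write $F_T$ and $F_\lambda$ for the partial derivatives of $F$. Since $T/\lambda<K$, we have $F_\lambda>0$. As $\Delta=F(T,\lambda)-T$ and the $\partial_jT$ are all equal at $\bn^\star$, the numbers $\partial_j\Delta$ are ordered there exactly as the numbers $\partial_j\lambda$ are.

\medskip\noindent\textbf{The eigenvalue.}
For $t>\max_{k\ge1}V_k/n_k$, the determinant formula for a rank-one update gives
\[
\det(t\bI-\Sig)=\bigg(1-\frac{V_0}{n_0}\sum_{k=1}^K\frac1{t-V_k/n_k}\bigg)\prod_{k=1}^K\Big(t-\frac{V_k}{n_k}\Big).
\]
On this half-line, the first factor increases from $-\infty$ to $1$ with positive derivative. Its unique zero is thus the largest eigenvalue $\lambda$, which is smooth in $\bn$ by the implicit function theorem. In terms of the positive numbers
\[ u_0=\frac{\sqrt K\,V_0}{n_0},\qquad u_k=\lambda-\frac{V_k}{n_k}\quad(k\ge1), \]
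the equation for $\lambda$ reads
\begin{equation}\label{eq:secular}
\sum_{k=1}^K\frac1{u_k}=\frac{n_0}{V_0}=\frac{\sqrt K}{u_0}.
\end{equation}
Put $Q=\sum_{k\ge1}u_k^{-2}$. Differentiating the first equality gives $Q\,\partial_0\lambda=-1/V_0$ and $Q\,\partial_k\lambda=-V_k/(n_ku_k)^2$ for $k\geq1$. That is,
\begin{equation}\label{eq:grad}
\partial_j\lambda=\frac{\partial_jT}{Q\,u_j^2},\qquad j=0,\dots,K .
\end{equation}
At $\bn^\star$ every numerator is $-S^2$, so the $\partial_j\lambda$ are ordered as the $u_j$ are.

\medskip\noindent\textbf{The ordering.}
At $\bn^\star$ we have $u_0=Ss_0$ and $u_k=\lambda-Ss_k$ for $k\ge1$. This proves \eqref{eq:active}. Condition~\eqref{eq:cond} says that $u_j-u_k<\sqrt K\,u_0$ for all $j,k\ge1$. If some active arm had $u_k\le u_0$, every active arm would have $u_j<(1+\sqrt K)u_0$, and \eqref{eq:secular} would give
\begin{equation}\label{eq:contra}
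\sqrt K=\sum_{j=1}^K\frac{u_0}{u_j}>1+\frac{K-1}{1+\sqrt K}=\sqrt K .
\end{equation}
Hence $u_0<u_k$ for all $k\ge1$, which proves \eqref{eq:control}.

\medskip\noindent\textbf{Small signals.}
For general $\btau$, we have $\R=\int\|\bx-g(\bx)-\btau\|^2f(\bx)\,d\bx$, where $f$ is the $\mathcal N(\btau,\Sig)$ density. The integrand is smooth in $(\bn,\btau)$ for $\bx\ne\zero$. Locally uniformly in $(\bn,\btau)$, both $g$ and $\partial_jg$ are $O(\|\bx\|^{-1})$, while $f$ and $\partial_jf$ have Gaussian decay. So the integrand and its $n_j$-derivatives are dominated by $C\|\bx\|^{-2}e^{-c\|\bx\|^2}$ for some $C,c>0$. This bound is integrable because $K>2$. By dominated convergence, $\R$ and each $\partial_j\R$ are continuous in $(\bn,\btau)$. The finitely many strict inequalities \eqref{eq:control} and \eqref{eq:active} therefore persist on a neighborhood of $\btau=\zero$, and that neighborhood contains an ellipsoid $\{\kappa<\epsilon\}$.
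\end{proof}

\section{Proof of Lemma \ref{lem:sharp}}\label{app:sharp}

\begin{proof}
Appendix~\ref{app:main} uses Condition~\eqref{eq:cond} only to obtain \eqref{eq:contra}. The rest of that proof shows that \eqref{eq:control} holds on a neighborhood of $\btau=\zero$ if and only if $u_0<\min_{k\ge1}u_k$ at $\bn^\star$, that is, $s_0+s_{\max}<\lambda/S$. The function $t\mapsto\sum_{k\ge1}s_0/(t-s_k)$ is strictly decreasing for $t>s_{\max}$, and by \eqref{eq:secular} it equals $\sqrt K$ at $t=\lambda/S$. Evaluating it at $t=s_0+s_{\max}$ gives the criterion.

Now take $s_2=\dots=s_K$ and $s_1=s_2+\sqrt Ks_0$, so that the two sides of \eqref{eq:cond} are equal. The sum in the criterion is $1+(K-1)/(1+\sqrt K)=\sqrt K$, so the criterion fails.
\end{proof}

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

\begin{proof}
\textbf{Existence.}
Every feasible allocation has $\Sig\succeq N^{-1}(\min_{k\ge1}V_k)\bI$. Fix a closed ball $B$ about $\zero$ so small that $\|\Sig^{-1/2}\btau\|\le1$ for all $\btau\in B$ and all feasible $\bn$. Consider the shell $A=\{\bz:2K\le\|\bz\|^2\le3K\}$. On $A$, the density of $\Sig^{-1/2}\htau$ is at least some $c_1>0$, and the factor $1-(\tilde p-2)/\|\bz\|^2$ is at least $1/2$. Hence
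\[
2\R+2\|\btau\|^2\ge\E\|\bock\|^2\ge\frac{c_1}4\int_A\bz^\tran\Sig\bz\,d\bz=c_2T ,
\]
where $c_1,c_2>0$ depend only on $K$. Now $T\to\infty$ as any $n_j\to0$, while $\R(\bn^\star,\btau)$ is bounded on $B$. By continuity, minimizers exist for every $\btau\in B$, and they all lie in one compact set of positive allocations.

\medskip\noindent\textbf{Zero signal.}
Let $\btau=\zero$, and evaluate all quantities at a minimizer $\bn^\dag$. The derivatives $\partial_j\R$ share a common value there. Since $\R(\cdot,\zero)$ is homogeneous of degree $-1$, Euler's identity shows that this value is $-\R/N<0$. Also $\partial_jT=-S^2/r_j^2$. Equation~\eqref{eq:grad} holds at every allocation, so the chain rule yields
\[
\frac{\R}{NS^2}\,r_j^2=F_T+\frac{F_\lambda}{Q\,u_j^2},\qquad j=0,\dots,K .
\]
Thus $r_j>r_k$ if and only if $u_j<u_k$, where now
\[ u_0=\frac{Ss_0}{r_0},\qquad u_k=\lambda-\frac{Ss_k}{r_k}\quad(k\ge1). \]
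If two active arms had $s_j>s_k$ and $r_j\le r_k$, these formulas would give $u_j<u_k$, a contradiction. This orders the active arms.

Next, let $k$ maximize $r_k$ among the active arms, and suppose that $r_k\ge r_0$. Then $u_k\le u_0$, and for every $j\ge1$,
\[
u_j-u_k=S\Big(\frac{s_k}{r_k}-\frac{s_j}{r_j}\Big)\le\frac{S(s_k-s_j)}{r_k}<\frac{S\sqrt Ks_0}{r_k}\le\sqrt K\,u_0 .
\]
This again produces the contradiction \eqref{eq:contra}. So $r_0>\max_{k\ge1}r_k$. Since $\sum_j(n_j^\star/N)r_j=1$, this inequality also forces $r_0>1$.

\medskip\noindent\textbf{Small signals.}
Suppose the conclusion failed along a sequence $\btau_m\to\zero$, with minimizers $\bn_m$. After passing to a subsequence, the same strict inequality fails for every $m$, and $\bn_m$ converges to a positive allocation. By joint continuity of $\R$, the limit minimizes $\R(\cdot,\zero)$. It also violates that strict inequality, contrary to the previous step.
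\end{proof}

\end{document}
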